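\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title[The Price of a Wide Step-Range]{The Price of a Wide Step-Range in Incremental and Parallel Subgradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The incremental and parallel algorithms of Hishinuma and Iiduka let each part of a sum of nonnegative convex functions choose its own learning rate from a step-range.
Their convergence theorem requires the ratio of the endpoints of that range to tend to one.
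This paper asks how much accuracy is lost when the ratio tends to $\kappa>1$.
Learning rates kept in fixed proportions lose at most a factor $\kappa$ in the objective value, and at most $(\kappa+1)^2/(4\kappa)$ for least squares.
We show that learning rates chosen at run-time can incur such a loss once per dimension, even though they tend to zero.
For least squares in $\real^N$, the worst ratio of the limit superior of the objective values to the optimal value is exactly $((\kappa+1)^2/(4\kappa))^N$.
For constrained nonsmooth problems, it lies between $\kappa^N$ and $\kappa^{9N}$, and it exceeds $\kappa^N$ when $N\ge6$ and $\kappa$ is large.
The upper bounds involve neither a condition number nor the number of parts.
With one extra dimension and suitably chosen subgradients, the two line searches proposed with the algorithms themselves attain the nonsmooth lower bounds.
\end{abstract}
\maketitle

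\section{Introduction}
This paper studies what happens when the parts of an objective function are allowed to choose their own learning rates.
Many learning tasks minimize a sum $f=\sum_{i=1}^Kf_i$ of nonnegative convex losses over a closed convex set.
The incremental subgradient algorithm \cite{NB} uses the losses in turn, and the parallel subgradient algorithm \cite{HI15} uses them independently.
Hishinuma and Iiduka \cite{HI} replaced the learning rate of these algorithms with a \emph{step-range} $[\lo_n,\hi_n]$, in which a line search selects a separate rate for each loss.

The convergence theorem in Reference~\cite{HI} assumes $\hi_n/\lo_n\to1$, so the freedom of the line search disappears in the limit.
A range such as $[1/n,2/n]$ would keep that freedom.
It cannot be expected to give an exact solution, because unequal learning rates reweight the losses.
Since the losses are nonnegative, however, one may hope for an objective value within a constant factor of the optimal value $f^\star$.
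We ask whether such a factor exists and how large it is.
We call it the \emph{price} of the step-range.

The effect of \emph{fixed} weights is well understood.
A minimizer of $\sum_iw_if_i$ with $1\le w_i\le\kappa$ has objective value at most $\kappa f^\star$.
For least squares, the Kantorovich inequality improves this factor to $(\kappa+1)^2/(4\kappa)$, the constant of Tukey's bound for incorrect weights \cite{Tukey}.
Reference~\cite{CEG} identifies a weighted least squares solution as the limit of the strongly underrelaxed Kaczmarz method.
References~\cite{OLL,Wang} exhibit the corresponding bias for stochastic Polyak step sizes and for federated averaging.
However, rates chosen at run-time can change their proportions forever, and the iterates then need not approach a minimizer of any weighted sum.
Limit points of Kaczmarz iterations can be enclosed in balls \cite{BBDLM}, but the radii involve the smallest nonzero singular value, so the resulting bounds on the objective depend on a condition number.

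The closest work in technique concerns the last iterate of the ordinary subgradient algorithm, whose dimension-free behavior was determined in Reference~\cite{ZG}.
Beretta, Cesari, Colomboni, and Paudice \cite{BCCP} proved that, for an $M$-Lipschitz function on $\real^N$ and a constant learning rate $\lambda$, the last objective value exceeds the best one by at most $N\lambda M^2$.
They select the last visits to successive levels of the objective, and they use midpoints of these visits to produce pairwise obtuse vectors.
We borrow the selection of last visits.
Our examples also share with theirs the use of one new scale per stage.
However, in our setting the midpoint argument works only for $\kappa<2$, since passing to a midpoint may do no more than halve the objective value.

Our results for $\hi_n/\lo_n\to\kappa$ are of three kinds.
First, we determine the price for least squares exactly: it is the $N$th power of the Kantorovich constant (Theorems~\ref{thm:ls} and \ref{thm:lslow}).
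For the range $[1/n,2/n]$ and $N=100$, fixed proportions cost at most $9/8$, whereas run-time choices can cost more than $10^5$.
Second, we show that the price for constrained nonsmooth problems is $\kappa^{\Theta(N)}$, with absolute constants in the exponent (Theorems~\ref{thm:main} and \ref{thm:simplex}).
The tool that replaces the midpoint argument is a linear bound on the length of a sequence whose every step approaches all the earlier points (Lemma~\ref{lem:length}).
Finally, we show that the natural guess $\kappa^N$ for this price is false (Theorem~\ref{thm:large}), and that the line searches of Reference~\cite{HI} can produce the bad learning rates (Proposition~\ref{prop:search}).
We do not determine the exact price for nonsmooth problems.

Section~\ref{sec:prelim} fixes the notation and assumptions.
Section~\ref{sec:alg} recalls the algorithms and proves the basic lemmas.
Section~\ref{sec:analys} contains the upper bounds, and Section~\ref{sec:examples} contains the lower bounds.
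Section~\ref{sec:conclu} sums up.

\section{Mathematical Preliminaries}\label{sec:prelim}
We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, $\partial f$ for the subdifferential, and $\cone$ for the generated convex cone.
The projection $P_C$ onto a nonempty, closed convex set $C$ satisfies
\begin{align}\label{eq:firm}
\norm{P_C(x)-P_C(y)}^2\le\ip{P_C(x)-P_C(y),x-y}.
\end{align}

Two standard facts from linear algebra will be used.
Vectors that have pairwise nonpositive inner products and lie strictly on one side of a hyperplane through the origin are linearly independent (see \cite[Lemma~6]{BCCP}).
If $u_1,\ldots,u_m\in\real^N$ are unit vectors, then
\begin{align}\label{eq:trace}
m^2\le N\sum_{a,j}\ip{u_a,u_j}^2,
\end{align}
by the Cauchy--Schwarz inequality for the eigenvalues of $\sum_ju_ju_j^\top$.

\subsection{Main Problem}
Let $f_1,\ldots,f_K:\real^N\to[0,\infty)$ be convex, let $C\subset\real^N$ be nonempty, closed, and convex, and put
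\begin{align*}
f:=\sum_{i=1}^Kf_i,\qquad f^\star:=\inf_{x\in C}f(x).
\end{align*}
The infimum need not be attained.
We treat two classes of problems.
A \emph{least squares problem} has $C=\real^N$ and $f_i(x)=\norm{A_ix-b_i}^2$ for matrices $A_i$ and vectors $b_i$.
The other class is defined by the following condition from Reference~\cite{HI}, which is automatic when $C$ is compact.

\begin{assum}[Bounded Subgradients]\label{as:bdd}
There are constants $M_i$ with $\norm{g}\le M_i$ for all $x\in C$ and $g\in\partial f_i(x)$.
We put $M:=\sum_iM_i$.
\end{assum}

The step-range always satisfies the next condition.

\begin{assum}[Step-Range of Ratio $\kappa$]\label{as:range}
We have $0<\lo_n\le\hi_n$ and
\begin{align*}
\lim_{n\to\infty}\hi_n=0,\qquad\sum_{n=1}^\infty\hi_n=\infty,\qquad\lim_{n\to\infty}\hi_n/\lo_n=\kappa\in[1,\infty).
\end{align*}
\end{assum}

\section{The Algorithms and their Fundamental Properties}\label{sec:alg}
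\subsection{Incremental and Parallel Subgradient Algorithms}
Both algorithms of Reference~\cite{HI} start from $x_1\in C$ and may use any learning rates $\lambda_{n,i}\in[\lo_n,\hi_n]$.
The \emph{incremental algorithm} sets $y_{n,0}:=x_n$ and
\begin{align*}
g_{n,i}\in\partial f_i(y_{n,i-1}),\quad y_{n,i}:=P_C(y_{n,i-1}-\lambda_{n,i}g_{n,i}),\quad x_{n+1}:=y_{n,K}.
\end{align*}
The \emph{parallel algorithm} sets
\begin{align*}
g_{n,i}\in\partial f_i(x_n),\quad y_{n,i}:=P_C(x_n-\lambda_{n,i}g_{n,i}),\quad x_{n+1}:=\frac1K\sum_{i=1}^Ky_{n,i}.
\end{align*}
We put $\alpha:=1$ for the first and $\alpha:=1/K$ for the second.
A \emph{run} is any sequence $\{x_n\}$ obtained in this way.

\begin{prob}[Price of a Step-Range]
Fix one of the algorithms and a step-range of ratio $\kappa$.
Find the supremum of $\varlimsup_nf(x_n)/f^\star$ over all runs and all problems in $\real^N$ with $f^\star>0$, the number $K$ being arbitrary.
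\end{prob}

We denote this supremum by $\rho_N^{\mathrm{LS}}$ for least squares problems and by $\rho_N$ for problems satisfying Assumption~\ref{as:bdd}.
All our bounds hold for both algorithms and for every step-range of ratio $\kappa$.

We start from the following known inequality, whose proof does not use the existence of a minimizer.

\begin{lem}[One-Step Inequality {\cite[Lemmas~1 and 2]{HI}}]\label{lem:step}
Under Assumption~\ref{as:bdd}, every run satisfies
\begin{align*}
\norm{x_{n+1}-u}^2\le\norm{x_n-u}^2-2\alpha\sum_{i=1}^K\lambda_{n,i}(f_i(x_n)-f_i(u))+\hi_n^2M^2\quad(u\in C).
\end{align*}
\end{lem}

Since $P_C$ is nonexpansive and $f$ is $M$-Lipschitz on $C$, we also have
\begin{align}\label{eq:move}
\norm{x_{n+1}-x_n}\le\hi_nM,\qquad|f(x_{n+1})-f(x_n)|\le\hi_nM^2.
\end{align}

\begin{lem}[Attraction by Lower Levels]\label{lem:attract}
Let Assumption~\ref{as:bdd} hold, and let $\kappa'>\kappa$ and $h>f^\star$.
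There exist $c>0$ and $n_0$ such that, for $n\ge n_0$ and $u\in C$,
\begin{align*}
f(x_n)\ge\kappa'\max\{f(u),h\}\quad\Longrightarrow\quad\norm{x_{n+1}-u}^2\le\norm{x_n-u}^2-c\lo_n.
\end{align*}
Moreover, $f(x_n)<\kappa'h$ for infinitely many $n$.
\end{lem}
\begin{proof}
Put $\kappa_n:=\hi_n/\lo_n$, and take $n$ so large that $\kappa_n<\kappa'$.
The nonnegativity of the $f_i$ and the premise give
\begin{align*}
\sum_i\lambda_{n,i}(f_i(x_n)-f_i(u))\ge\lo_n(f(x_n)-\kappa_nf(u))\ge\lo_n(\kappa'-\kappa_n)h.
\end{align*}
Since $h>0$ and $\hi_n^2=o(\lo_n)$, Lemma~\ref{lem:step} yields the implication.
If the last assertion failed, we could sum the implied inequalities for a point $u$ with $f(u)\le h$, contradicting $\sum_n\lo_n=\infty$.
\end{proof}

Thus $\varliminf_nf(x_n)\le\kappa f^\star$ in every dimension.
The difficulty lies in the limit superior.

\subsection{Returning Sequences}
We call $z_0,\ldots,z_m\in\real^N$ a \emph{returning sequence} if consecutive points are distinct and
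\begin{align}\label{eq:return}
\norm{z_{j+1}-z_a}\le\norm{z_j-z_a}\qquad(0\le a<j<m).
\end{align}
Each step approaches the earlier points.
In a self-contracted sequence \cite{ST}, by contrast, each step approaches the later points, and the number of steps can be arbitrary.

In this subsection, we translate the sequence so that $z_m=0$.
For $j<m$, we put
\begin{align*}
v_j:=z_{j+1}-z_j,\quad d_j:=\norm{v_j},\quad\ell_j(y):=\tfrac12\left(\norm{y-z_j}^2-\norm{y-z_{j+1}}^2\right).
\end{align*}
The function $\ell_j$ is affine with gradient $v_j$, and \eqref{eq:return} says that $\ell_j(z_a)\ge0$ for $a<j$.
Iterating \eqref{eq:return} gives
\begin{align}\label{eq:chain}
\norm{z_a}\le\norm{z_j-z_a}\le d_a,\quad\text{and hence}\quad2\ip{z_a,z_j}\le\norm{z_j}^2\qquad(a<j\le m).
\end{align}

\begin{lem}[Bessel-Type Inequality]\label{lem:bessel}
If $1\le b\le m$ and $y\in\{z_0,\ldots,z_{b-1}\}$, then
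\begin{align*}
S:=\sum_{j=b}^{m-1}\frac{\ell_j(y)^2}{d_j^2}\le\frac{\norm{y-z_b}^2+\norm{y}^2}{2}.
\end{align*}
\end{lem}
\begin{proof}
All summation indices lie in $\{b,\ldots,m-1\}$.
Write $\ell_j:=\ell_j(y)\ge0$, and define
\begin{align*}
t_{b-1}:=0,\quad t_j:=\max\{t_{j-1},\ell_j/d_j^2\},\quad c_j:=t_j-t_{j-1}\ge0,\quad\bar z:=\sum_jc_jz_j.
\end{align*}
Whenever $c_j>0$, we have $c_j\le t_j=\ell_j/d_j^2$.
Together with \eqref{eq:chain}, this gives
\begin{align*}
\norm{\bar z}^2&\le\sum_j(c_j^2+c_jt_{j-1})\norm{z_j}^2=\sum_jc_jt_j\norm{z_j}^2\le S,\\
\sum_jc_j\norm{z_j}^2&\le\sum_j\ell_j=\tfrac12\left(\norm{y-z_b}^2-\norm{y}^2\right).
\end{align*}
Since $\sum_{k\ge j}\ell_k=\frac12\norm{z_j}^2-\ip{y,z_j}$, exchanging the order of summation yields
\begin{align*}
S\le\sum_kt_k\ell_k&=\tfrac12\sum_jc_j\norm{z_j}^2-\ip{y,\bar z}\\
&\le\tfrac14\left(\norm{y-z_b}^2-\norm{y}^2\right)+\tfrac12\norm{y}^2+\tfrac12S.
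\end{align*}
Solving for $S$ proves the lemma.
\end{proof}

\begin{lem}[Length of Returning Sequences]\label{lem:length}
Every returning sequence $z_0,\ldots,z_m\in\real^N$ has $m<9N$.
\end{lem}
\begin{proof}
We may assume $m\ge1$.
Fix $a\le m-2$.
We have $\ip{v_a,v_j}=\ell_j(z_{a+1})-\ell_j(z_a)$.
For $j\ge a+2$, this is a difference of nonnegative numbers, so its square is at most the sum of their squares.
For $j=a+1$, the first term equals $-d_{a+1}^2/2$.
Hence, Lemma~\ref{lem:bessel} and \eqref{eq:chain} give
\begin{align*}
\sum_{j>a}\frac{\ip{v_a,v_j}^2}{d_j^2}
&\le\frac{d_{a+1}^2}4+\ell_{a+1}(z_a)+\sum_{j\ge a+1}\frac{\ell_j(z_a)^2}{d_j^2}+\sum_{j\ge a+2}\frac{\ell_j(z_{a+1})^2}{d_j^2}\\
&\le\frac{d_{a+1}^2}4+\frac{d_a^2-\norm{z_a}^2}2+\frac{d_a^2+\norm{z_a}^2}2+d_{a+1}^2
=d_a^2+\frac54d_{a+1}^2.
\end{align*}

By \eqref{eq:chain} and the triangle inequality, $d_j\le2d_a$ for $j>a$.
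Thus $s_a:=d_a^2/\max_{j\ge a}d_j^2$ belongs to $[1/4,1]$, and
\begin{align*}
\frac{d_{a+1}^2}{d_a^2}\le\frac{s_{a+1}}{s_a}\le\frac{17}8+\frac52(s_{a+1}-s_a).
\end{align*}
The last inequality holds at the four corners of $[1/4,1]^2$, and therefore on the whole square by convexity in each variable.
Summing it gives $\sum_{a\le m-2}d_{a+1}^2/d_a^2\le\frac{17}8(m-1)+\frac{15}8<\frac{17}8m$.
Applying \eqref{eq:trace} to the vectors $v_j/d_j$, we obtain
\begin{align*}
\frac{m^2}N\le m+2\left(m+\frac54\cdot\frac{17}8m\right)=\frac{133}{16}m<9m,
\end{align*}
as required.
\end{proof}

\section{Convergence Analysis}\label{sec:analys}
\subsection{Least Squares Problems}
We bound the components of the residual one at a time, starting with the slowest.

\begin{thm}[Upper Bound for Least Squares]\label{thm:ls}
Consider a least squares problem whose Hessian has $\nu\le N$ distinct positive eigenvalues.
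Every run satisfies
\begin{align*}
\varlimsup_{n\to\infty}f(x_n)\le\left(\frac{(\kappa+1)^2}{4\kappa}\right)^{\nu}f^\star.
\end{align*}
\end{thm}
\begin{proof}
Stack the $A_i$ and $b_i$ into $A$ and $b$, and put $r_n:=Ax_n-b$, so that $f(x_n)=\norm{r_n}^2$.
Let $\Lambda_n$ be block diagonal with blocks $\lambda_{n,i}I$.
Both algorithms have the form
\begin{align*}
x_{n+1}=x_n-2\alpha A^\top\Lambda_n\tilde r_n.
\end{align*}
For the parallel algorithm, $\tilde r_n=r_n$.
For the incremental algorithm, $\tilde r_n$ has blocks $A_iy_{n,i-1}-b_i$.
It equals $(I+2L\Lambda_n)^{-1}r_n$, where $L$ is the strictly lower block triangular part of $AA^\top$.
In both cases, $\norm{\tilde r_n-r_n}\le O(\hi_n)\norm{r_n}$.

Put $\gamma_n:=\alpha(\lo_n+\hi_n)$ and $s_n:=r_n-2\alpha\Lambda_n\tilde r_n/\gamma_n$, and fix $\delta$ with $(\kappa-1)/(\kappa+1)<\delta<1$.
The operator norm of $I-2\alpha\Lambda_n/\gamma_n$ is at most $(\hi_n-\lo_n)/(\hi_n+\lo_n)$.
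Therefore, for all large $n$,
\begin{align*}
r_{n+1}=r_n-\gamma_nAA^\top(r_n-s_n),\qquad\norm{s_n}\le\delta\norm{r_n}.
\end{align*}

Let $\sigma_1<\cdots<\sigma_\nu$ be the positive eigenvalues of $AA^\top$, with spectral projections $\Pi_1,\ldots,\Pi_\nu$, and let $\Pi_0$ project onto its kernel.
Put $E_{n,j}:=\norm{\Pi_jr_n}^2$.
Then $E_{n,0}=\norm{\Pi_0b}^2=f^\star$.
Once $\gamma_n\sigma_\nu\le1$, the convexity of $\norm{\cdot}^2$ gives
\begin{align*}
E_{n+1,j}\le(1-\gamma_n\sigma_j)E_{n,j}+\gamma_n\sigma_j\norm{\Pi_js_n}^2\qquad(j\ge1).
\end{align*}
Fix $k\in\{1,\ldots,\nu\}$, and define
\begin{align*}
U_{n,k}:=\sum_{j=0}^{k-1}E_{n,j},\qquad V_n:=\sum_{j=k}^\nu\frac{\sigma_k}{\sigma_j}E_{n,j}.
\end{align*}
We have $E_{n,k}\le V_n\le\sum_{j\ge k}E_{n,j}$.
Consequently,
\begin{align}
V_{n+1}&\le V_n-\gamma_n\sigma_k\Big(\sum_{j\ge k}E_{n,j}-\delta^2\norm{r_n}^2\Big)\nonumber\\
&\le(1-\beta_n)V_n+\beta_n\frac{\delta^2}{1-\delta^2}U_{n,k},\qquad\beta_n:=(1-\delta^2)\gamma_n\sigma_k.\label{eq:lyap}
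\end{align}
Since $\beta_n\in[0,1]$ and $\sum_n\beta_n=\infty$, it follows that
\begin{align*}
\varlimsup_nE_{n,k}\le\varlimsup_nV_n\le\frac{\delta^2}{1-\delta^2}\varlimsup_nU_{n,k}.
\end{align*}
Hence, $U_{n,k+1}:=U_{n,k}+E_{n,k}$ satisfies $\varlimsup_nU_{n,k+1}\le(1-\delta^2)^{-1}\varlimsup_nU_{n,k}$.
Now $U_{n,1}=f^\star$ and $U_{n,\nu+1}=f(x_n)$, so $\varlimsup_nf(x_n)\le(1-\delta^2)^{-\nu}f^\star$.
Let $\delta\downarrow(\kappa-1)/(\kappa+1)$.
\end{proof}

\subsection{Constrained Nonsmooth Problems}
Here there is no spectral decomposition, and the run may be unbounded.
Lemma~\ref{lem:length} is unaffected by either difficulty.

\begin{thm}[Upper Bound for Nonsmooth Problems]\label{thm:main}
Under Assumption~\ref{as:bdd}, every run satisfies
\begin{align*}
\varlimsup_{n\to\infty}f(x_n)\le\kappa^{9N}f^\star.
\end{align*}
If $\kappa<2$, the same inequality holds with $(\kappa/(2-\kappa))^N$ in place of $\kappa^{9N}$.
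\end{thm}
\begin{proof}
Fix $h>f^\star$, $q>\kappa$, and $z_0\in C$ with $f(z_0)<h$.
Choose $\kappa'>\kappa$ and $\eps>0$ with $\kappa'(1+\eps)\le q$.
Suppose that, for some $m\ge1$,
\begin{align}\label{eq:high}
\varlimsup_nf(x_n)>(1+\eps)q^mh.
\end{align}
By Lemma~\ref{lem:attract}, there is $n'\ge n_0$ such that $f(x_{n'})<\kappa'h$ and $\hi_nM^2\le\eps h$ for all $n\ge n'$.
Choose $n''>n'$ with $f(x_{n''})>(1+\eps)q^mh$.
For $j=1,\ldots,m$, let $n_j-1$ be the last index $n\in[n',n'']$ with $f(x_n)<q^jh$, and put $z_j:=x_{n_j}$.
By this choice and \eqref{eq:move},
\begin{align}\label{eq:levels}
f(x_n)\ge q^jh\quad(n_j\le n\le n''),\qquad f(z_a)<(1+\eps)q^ah\quad(0\le a\le m).
\end{align}
In particular, $f(z_0)<\cdots<f(z_m)$ and $n_1<\cdots<n_m\le n''$.

If $a<j$ and $n_j\le n\le n''$, then \eqref{eq:levels} gives $f(x_n)\ge\kappa'\max\{f(z_a),h\}$.
By Lemma~\ref{lem:attract}, $\norm{x_n-z_a}$ is nonincreasing on this interval.
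Thus $z_0,\ldots,z_m$ is a returning sequence, and Lemma~\ref{lem:length} shows that \eqref{eq:high} fails for $m=9N$.
Letting $\eps\downarrow0$, $q\downarrow\kappa$, and $h\downarrow f^\star$ proves the first assertion.

For the second, we follow the midpoint argument of Reference~\cite{BCCP}.
Take $q>\kappa/(2-\kappa)$, so that we may also require $\kappa'(1+\eps)(1+q)\le2q$.
Suppose \eqref{eq:high} holds with $m=N$.
For $a<j$, the point $u:=(z_a+z_j)/2$ satisfies
\begin{align*}
\kappa'\max\{f(u),h\}\le\kappa'(1+\eps)\frac{q^{j-1}+q^j}2h\le q^jh.
\end{align*}
Lemma~\ref{lem:attract} gives $\norm{x_{n''}-u}\le\norm{z_j-u}$, that is, $\ip{z_a-x_{n''},z_j-x_{n''}}\le0$.
Moreover, $\ip{g,z_a-x_{n''}}\le f(z_a)-f(x_{n''})<0$ for $g\in\partial f(x_{n''})$ and $0\le a\le N$.
These $N+1$ vectors are therefore linearly independent, which is impossible.
Passing to the limit in $\eps$, $q$, and $h$ gives the claim.
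\end{proof}

\section{Worst-Case Examples}\label{sec:examples}
Throughout the constructions, $\kappa>1$; the lower bounds are trivial for $\kappa=1$.

\subsection{Steering a Run along a Path}
For $w\in\{1,\kappa\}^K$, put $F_w:=\sum_iw_if_i$.
An iteration \emph{uses} $w$ if $\lambda_{n,i}=\lo_n$ when $w_i=1$ and $\lambda_{n,i}=\hi_n$ when $w_i=\kappa$.
For $\beta\ge0$, a \emph{$\beta$-path} is a Lipschitz curve $\Gamma:[0,T]\to C$, together with a right-continuous step function $w(t)$, such that for almost every $t$,
\begin{align}\label{eq:path}
\ip{\dot\Gamma(t),y-\Gamma(t)}\ge F_{w(t)}(\Gamma(t))-F_{w(t)}(y)-\beta\qquad(y\in C).
\end{align}
For example, a finite concatenation of gradient flows of functions $F_w$ that stays in $C$ is a $0$-path.
The next lemma is a version of the usual comparison between diminishing steps and differential inclusions \cite{BHS}.

\begin{lem}[Steering]\label{lem:steer}
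Let $C$ be compact and let $\Gamma$ be a $\beta$-path.
Suppose that, for some $w^0$, all minimizers of $F_{w^0}$ over $C$ lie within distance $R$ of $\Gamma(0)$.
For any $x_1$ and any rule for selecting subgradients, there is a run that uses only $w^0$ and the values of $w(\cdot)$ and satisfies
\begin{align*}
\varliminf_{n\to\infty}\norm{x_n-\Gamma(T)}^2\le R^2+2\beta T.
\end{align*}
\end{lem}
\begin{proof}
Put $\tau_n:=\alpha\lo_n$.
If iteration $n$ uses $w$, Lemma~\ref{lem:step} gives
\begin{align}\label{eq:use}
\norm{x_{n+1}-y}^2\le\norm{x_n-y}^2-2\tau_n(F_w(x_n)-F_w(y))+o(\tau_n),
\end{align}
uniformly over $x_n,y\in C$.
Using $w^0$ forever would force $\varliminf_nF_{w^0}(x_n)=\min_CF_{w^0}$, because $\sum_n\tau_n=\infty$.
By compactness, for any $\eps>0$ we can therefore use $w^0$ until an arbitrarily late index $n_1$ with $\norm{x_{n_1}-\Gamma(0)}\le R+\eps$.

Next, put $t_n:=\sum_{l=n_1}^{n-1}\tau_l$, and use $w:=w(t_n)$ as long as $t_{n+1}\le T$.
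If $w(\cdot)$ is constant on $[t_n,t_{n+1})$, then \eqref{eq:path} and \eqref{eq:move} give
\begin{align*}
&\norm{x_{n+1}-\Gamma(t_{n+1})}^2-\norm{x_{n+1}-\Gamma(t_n)}^2
=-2\int_{t_n}^{t_{n+1}}\ip{\dot\Gamma(t),x_{n+1}-\Gamma(t)}\,dt\\
&\qquad\le2\tau_n\big(F_w(x_n)-F_w(\Gamma(t_n))+\beta\big)+O(\tau_n^2).
\end{align*}
Adding \eqref{eq:use} with $y=\Gamma(t_n)$ shows that $\norm{x_n-\Gamma(t_n)}^2$ grows by at most $2\beta\tau_n+o(\tau_n)$.
On each of the boundedly many remaining intervals, it grows by $O(\tau_n)$.
At the end of this phase, the squared distance to $\Gamma(T)$ is thus at most $(R+\eps)^2+2\beta T+o(1)$ as $n_1\to\infty$.
Repeat the two phases with $\eps\to0$.
\end{proof}

\subsection{A Least Squares Problem Attaining the Bound}
The following example attains equality in the Kantorovich inequality $N$ times, on successively shorter time scales.

\begin{thm}[Exact Price for Least Squares]\label{thm:lslow}
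For every $N$,
\begin{align*}
\rho_N^{\mathrm{LS}}=\left(\frac{(\kappa+1)^2}{4\kappa}\right)^N.
\end{align*}
The supremum is approached by sums of $O(N^3)$ squares of affine functions.
\end{thm}
\begin{proof}
Theorem~\ref{thm:ls} gives the upper bound.
For the lower bound, equip $\{1,\kappa\}^N$ with the product probability $\pi$ under which $\omega_j=\kappa$ has probability $\kappa/(1+\kappa)$.
Put $\xi_j:=\sqrt\kappa$ if $\omega_j=1$ and $\xi_j:=-1/\sqrt\kappa$ otherwise, and let $a:=(\kappa-1)/(2\sqrt\kappa)$.
Then
\begin{align}\label{eq:moments}
\E\xi_j=0,\quad\E\xi_j^2=1,\quad\omega_j(1+a\xi_j)=\frac{\kappa+1}2,\quad1+a^2=\frac{(\kappa+1)^2}{4\kappa}.
\end{align}
Define $r_0:=1$, $r_k:=r_{k-1}(1+a\xi_k)$, and $q_k:=r_{k-1}\xi_k$, so that $r_k=1+a\sum_{j\le k}q_j$.
For $x=(x^{(1)},\ldots,x^{(N)})$ and a small $\eps>0$, write $u_j:=\eps^{-j}x^{(j)}$.
We take one part for each $\omega$:
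\begin{align*}
f_\omega(x):=\pi(\omega)\Big(1+\sum_{j=1}^Nu_jq_j(\omega)\Big)^2.
\end{align*}
The variables $1,q_1,\ldots,q_N$ are nonzero and orthogonal in $L^2(\pi)$.
Hence $f^\star=1$, and the origin is the only minimizer.
At $u=(a,\ldots,a)$, the objective equals $\E r_N^2=(1+a^2)^N$.

Start at the origin.
For $k=1,\ldots,N$ in turn, follow for time $\eps^{2k}S$ the gradient flow of the sum in which $f_\omega$ has weight $\omega_k$.
In the rescaled time $s\in[0,S]$, stage $k$ reads
\begin{align}\label{eq:flow}
\frac{du_j}{ds}=-2\eps^{2(k-j)}\,\E\Big[\omega_kq_j\Big(1+\sum_iu_iq_i\Big)\Big].
\end{align}
For $j>k$, the expectation equals $u_j\E[\omega_kq_j^2]$, since every other term contains an independent factor of mean zero.
These coordinates therefore remain zero.
The equations for $j\le k$ form a linear system whose coefficients are continuous at $\eps=0$.

At $\eps=0$, the coordinates $u_1,\ldots,u_{k-1}$ are constant.
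The coordinate $u_k$ tends exponentially, at rate $2\E[\omega_kq_k^2]>0$, to the zero of the $k$th expectation in \eqref{eq:flow}.
This zero is an affine function of $u_1,\ldots,u_{k-1}$.
It equals $a$ when they all equal $a$, because \eqref{eq:moments} gives
\begin{align*}
\E[\omega_kq_kr_k]=\E[r_{k-1}^2]\,\E[\xi_k\omega_k(1+a\xi_k)]=0.
\end{align*}
By induction on $k$, the final value of $u$ tends to $(a,\ldots,a)$ if first $\eps\to0$ and then $S\to\infty$.
We obtain $0$-paths from the origin on which the final objective value is arbitrarily close to $(1+a^2)^N$.

Fix such a problem and a point $x_1$.
Inequality~\eqref{eq:lyap} with $k=1$ holds from an index that does not depend on the selected learning rates.
Since $f$ is coercive, all runs from $x_1$, including the points $y_{n,i}$, lie in one ball.
Enlarge it to contain the path.
Constraining the problem to this ball changes no run, so Lemma~\ref{lem:steer} applies with $w^0=(1,\ldots,1)$ and $R=\beta=0$.
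This proves the lower bound.

Finally, the path depends only on $N+1$ quadratic polynomials, namely $f$ and the $N$ weighted sums, and these depend linearly on $\pi$.
By Carath\'eodory's theorem for cones, $\pi$ can be replaced, without changing them, by a nonnegative vector with at most $(N+1)\binom{N+2}2$ nonzero entries.
\end{proof}

\subsection{Two Hinge Losses on a Simplex}
For nonsmooth problems, two parts already give exponential growth.

\begin{thm}[Lower Bound for Nonsmooth Problems]\label{thm:simplex}
We have $\rho_N\ge\kappa^N$, even if $K=2$, $C$ is a simplex, and each $f_i$ is the positive part of an affine function.
\end{thm}
\begin{proof}
Fix $\theta\in(1,\kappa)$.
Identify $\real^N$ with the hyperplane of zero coordinate sum in $\real^{N+1}$, whose standard basis we write as $e_0,\ldots,e_N$.
Let $C$ be the simplex with vertices
\begin{align*}
p_0:=0,\qquad p_j:=p_{j-1}+v_j,\quad v_j:=\eps^j(e_j-e_{j-1})\quad(1\le j\le N).
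\end{align*}
For $i=1,2$, let $f_i$ be the positive part of the affine function whose value at $p_j$ is $\theta^j$ if $j\equiv i\pmod2$ and $0$ otherwise.
Both parts are affine on $C$, and $f(p_j)=\theta^j$.
Thus $f^\star=1$, and $p_0$ is the only minimizer.

Fix $j\ge1$.
Give weight $1$ to the part with $i\equiv j$ and weight $\kappa$ to the other, and put $\Delta:=(\kappa-\theta)\theta^{j-1}$.
Consider the function
\begin{align*}
G(y):=F_w(y)+\Delta\frac{\ip{v_j,y-p_j}}{\norm{v_j}^2},
\end{align*}
which is affine on $C$.
Direct substitution gives $G(p_{j-1})=G(p_j)=\theta^j$ and
\begin{align*}
G(p_k)\ge\Delta\left(\frac1{2\eps}-1\right)\quad(k\le j-2),\qquad G(p_k)\ge\theta^{j+1}-\frac{\Delta\eps}2\quad(k\ge j+1).
\end{align*}
For small $\eps$, every point of the edge $[p_{j-1},p_j]$ therefore minimizes $G$ over $C$.
This is exactly \eqref{eq:path} with $\beta=0$ for motion along the edge with velocity $\Delta v_j/\norm{v_j}^2$.
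Joining the edges gives a $0$-path from $p_0$ to $p_N$.
Lemma~\ref{lem:steer} with $w^0=(1,1)$ yields a run with $\varlimsup_nf(x_n)=\theta^N$.
Let $\theta\uparrow\kappa$.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:simplex} identify which hypothesis of Reference~\cite{HI} is responsible for the convergence of the objective values.

\begin{cor}[Convergence of the Objective Values]
Under Assumption~\ref{as:range}, $f(x_n)\to f^\star$ holds for all problems satisfying Assumption~\ref{as:bdd} and all runs if and only if $\kappa=1$.
No summability of $\hi_n^2$ or $\hi_n-\lo_n$ is needed, and a minimizer need not exist.
\end{cor}

\subsection{Using a Dimension Twice}
Theorem~\ref{thm:lslow} suggests that $\rho_N$ might equal $\kappa^N$.
The next example disproves this for $N\ge6$ and large $\kappa$ by gaining a factor of order $\kappa$ on each half of a coordinate axis.

\begin{thm}[Lower Bound for Large Ratios]\label{thm:large}
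For $N\ge4$, there is $c_N>0$, depending only on $N$, such that $\rho_N\ge c_N\kappa^{2N-5}$.
The examples have $K=2$ and a compact $C$ on which both parts are affine.
\end{thm}
\begin{proof}
Put $d:=N-2$ and $D:=[-1,1]^d$.
Let $u_1,\ldots,u_{2d}$ be $e_1,\ldots,e_d,-e_1,\ldots,-e_d$, in this order.
These vectors have pairwise nonpositive inner products, and consecutive ones are orthogonal.

First, we build arcs $J_j$ from $r_ju_j$ to $r_{j+1}u_{j+1}$, for $1\le j<2d$, starting with $r_1:=1$.
Given $r:=r_j\in(0,1]$, put $\eps:=r/4$, $\xi:=\ip{x,u_j}$, $\zeta:=\ip{x,u_{j+1}}$, and
\begin{align*}
\phi_j(x):=\max\{3(\xi-\eps\zeta)-r,\ \xi+\eps\zeta/2\}.
\end{align*}
From $(\xi,\zeta)=(r,0)$, follow the negative gradient $(-3,3\eps)$ of the first term.
This term is maximal until the point $(r-s,\eps s)$, where $s:=r/(2+7\eps^2/2)\in(r/3,r/2)$.
Then follow the negative gradient $(-1,-\eps/2)$ of the second term.
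The second term stays maximal, since $3(1-\eps^2/2)>1+\eps^2/4$.
We reach $\xi=0$ at $\zeta=r_{j+1}:=\eps(3s-r)/2\in(0,1)$.

The resulting arc $J_j$ is a subgradient flow of $\phi_j$.
It lies in $D\cap\cone\{u_j,u_{j+1}\}$, and $\phi_j>0$ on it.
On $D\cap\cone\{u_1,\ldots,u_{j-1}\}$, we have $\xi\le0$ and $-1\le\zeta\le0$, so $\phi_j\le0$.
Complete the list with
\begin{align*}
J_0:=\{u_1\},\quad\phi_0(x):=1+\norm{x-u_1},\quad J_{2d}:=\{r_{2d}u_{2d}\},\quad\phi_{2d}(x):=\ip{x,u_{2d}}.
\end{align*}
There are constants $0<b\le B$, depending only on $d$, such that
\begin{align}\label{eq:phi}
\phi_j\ge b\text{ on }J_j,\qquad\phi_j\le B\text{ on }D,\qquad\phi_k\le0\text{ on }J_j\quad(k\ge j+2).
\end{align}

Second, we merge these functions into two.
By decreasing $c_N$, we may assume $\theta:=\kappa b/B\ge B/b$.
For $p\in\{0,1\}$, define the convex function
\begin{align*}
\Phi_p:=\max\Big\{\max_{k\equiv p}\theta^k\phi_k,\ \frac1\kappa\max_{k\not\equiv p}\theta^k\phi_k\Big\},
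\end{align*}
with congruences modulo $2$.
Since $\phi_0>0$, both functions are positive, and each is at most $\kappa$ times the other.
If $j\equiv p$, then $\Phi_p\ge\theta^j\phi_j$ everywhere, with equality on $J_j$.
Indeed, by \eqref{eq:phi}, the terms with $k\ge j+2$ are nonpositive there, the term with $k=j+1$ is at most $\theta^{j+1}B/\kappa=\theta^jb$, and those with $k<j$ are at most $\theta^{j-1}B\le\theta^jb$.
Let $\gamma:[0,T]\to D$ traverse $J_1,\ldots,J_{2d-1}$, with the velocity on $J_j$ multiplied by $\theta^j$.
Then $-\dot\gamma\in\partial\Phi_p(\gamma)$ almost everywhere on $J_j$, for $p\equiv j$.

Finally, we express $\Phi_0$ and $\Phi_1$ through weighted sums.
For $h\in\real^2$, put $L_0(h):=h_1+\kappa h_2$ and $L_1(h):=\kappa h_1+h_2$.
The equations $L_p(\hat h(x))=\Phi_p(x)$ have the Lipschitz solution
\begin{align*}
\hat h=\frac{(\kappa\Phi_1-\Phi_0,\ \kappa\Phi_0-\Phi_1)}{\kappa^2-1},
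\end{align*}
which maps $D$ into $[0,H]^2$ for some $H$.
For $\eta>0$, define
\begin{align*}
C&:=\{(x,\eta h):x\in D,\ h\in[0,H]^2,\ L_p(h)\ge\Phi_p(x)\ (p=0,1)\},\\
f_i(x,z)&:=\max\{0,z_i/\eta\}\qquad(i=1,2).
\end{align*}
On $C$, the weighted sums $F_{(1,\kappa)}$ and $F_{(\kappa,1)}$ equal $L_0(h)$ and $L_1(h)$.
The curve $\Gamma:=(\gamma,\eta\hat h(\gamma))$ satisfies, for $y=(x,\eta h)\in C$,
\begin{align*}
\ip{\dot\Gamma,y-\Gamma}\ge\Phi_p(\gamma)-\Phi_p(x)-O(\eta^2)\ge L_p(\hat h(\gamma))-L_p(h)-O(\eta^2).
\end{align*}
It is thus an $O(\eta^2)$-path, and $T$ does not depend on $\eta$.

Since $\Phi_0\ge\phi_0$ and $\Phi_0(u_1)=1$, the minimum of $F_{(1,\kappa)}$ is $1$, and all its minimizers have $x=u_1$.
They lie within $O(\eta)$ of $\Gamma(0)$, and $1/\kappa\le f^\star\le1$.
Lemma~\ref{lem:steer} gives a run with a cluster point $(x,\eta h)$ such that $x=r_{2d}u_{2d}+O(\eta)$.
For small $\eta$, the objective value at this point is at least
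\begin{align*}
\frac{\Phi_0(x)}\kappa\ge\frac{\theta^{2d}b}{2\kappa}=\frac b2\left(\frac bB\right)^{2d}\kappa^{2N-5},
\end{align*}
which is the desired bound.
\end{proof}

\subsection{Application to the Line Search Algorithms}
So far, the learning rates have been selected freely.
Reference~\cite{HI} proposes two concrete selection rules.
Both try the rates $L\hi_n+(1-L)\lo_n$, with $L$ in a fixed finite subset of $[0,1]$, and examine the trial point $x^+:=P_C(x-\lambda g)$ for the current part $f_i$.
The \emph{discrete argmin search} minimizes $f_i(x^+)$; we assume that its list contains $0$ and $1$.
The \emph{Armijo search} tries positive values of $L$, starting with $1$.
It accepts the first one with $f_i(x^+)\le f_i(x)-c_1\ip{x-x^+,g}$, where $0<c_1<1$, and it uses $\lo_n$ if all trials fail.

\begin{prop}[Realization by the Line Searches]\label{prop:search}
For either search, the lower bounds of Theorems~\ref{thm:simplex} and \ref{thm:large} hold for problems in $\real^{N+1}$ with $K=4$, with suitably selected subgradients and with every learning rate returned by the search.
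\end{prop}
\begin{proof}
Split each $f_i$ into two consecutive copies of $f_i/2$.
Apply Lemma~\ref{lem:steer} with equal weights on the two copies, always selecting the gradient $g$ of the affine function with which the copy agrees on $C$.
This gives a run with the same lower bound, in which each pair of copies uses either $\hi_n$ or $\lo_n$.

Add a coordinate $z$, replace $C$ with $C\times\real$, and add $\psi(z):=\max\{B'z,-Bz\}$ to every copy.
Here $B'\ge B>\norm{g}$ for both gradients $g$.
The optimal value is unchanged, and Assumption~\ref{as:bdd} holds.
We reproduce the run with $z=0$ at the start of every iteration.
For $x\in C$, put $\Delta(\lambda):=\ip{g,x-P_C(x-\lambda g)}$.
This function vanishes at $0$ and is $\norm{g}^2$-Lipschitz.
By \eqref{eq:firm}, it is nondecreasing, and equal values of $\Delta$ give equal trial points.

If a pair is to use $\hi_n$, select $(g,0)$ for both copies.
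A trial changes the value of the copy by $-\Delta(\lambda)$.
The Armijo search accepts $\hi_n$, and the discrete argmin search produces the same point.

If a pair is to use $\lo_n$, select $(g,B)$ for the first copy and $(g,-B)$ for the second.
Starting from $z=0$, a trial changes the value by $\psi(\mp\lambda B)-\Delta(\lambda)$, which is positive and strictly increasing in $\lambda$.
The Armijo test never accepts an increase, so both searches return $\lo_n$.
In the parallel algorithm, the two displacements of $z$ cancel.
In the incremental algorithm, the second copy starts from $z=-\lo_nB$, where $\psi'=-B$, and the change is
\begin{align*}
B'B(\lambda-\lo_n)-B^2\lo_n-\Delta(\lambda).
\end{align*}
This is again strictly increasing on the step-range.
Over all Armijo trials in non-singleton ranges, $(\lambda-\lo_n)/\hi_n$ is bounded away from zero, because $\kappa>1$.
Hence, the change is positive for all these trials if $B'$ is large.
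Both searches return $\lo_n$, and $z$ comes back to $0$.
\end{proof}

\section{Conclusions}\label{sec:conclu}
A step-range of any finite ratio $\kappa$ guarantees a constant-factor approximation in the limit, but the factor grows exponentially with the dimension.
We proved
\begin{align*}
\rho_N^{\mathrm{LS}}=\left(\frac{(\kappa+1)^2}{4\kappa}\right)^N,\qquad\kappa^N\le\rho_N\le\kappa^{9N}.
\end{align*}
Consequently, the price stays bounded as $N$ grows if and only if $\kappa=1+O(N^{-1/2})$ for least squares, and if and only if $\kappa=1+O(N^{-1})$ for constrained nonsmooth problems.
These are worst-case statements, and the examples rely on widely separated scales.
The exact value of $\rho_N$ remains open; in particular, we do not know whether it equals $\kappa^N$ when $\kappa$ is close to one.

\end{document}
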